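# Unconditional Lower Bounds for Finding a Consistent Determinate Horn Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz proved that it is PSPACE-hard to decide whether some determinate Horn clause is consistent with given examples. We keep his definition, which demands determinacy on the positive examples, and show that the problem is coNEXPTIME-complete, even with one binary body predicate and one fixed negative example. For a fixed number $k\ge2$ of positive examples and input size $N$, inconsistency is then decidable in nondeterministic time $\tilde O(N^k)$ but not $O(N^{k-\varepsilon})$. For a second fixed negative example, the same bounds hold for deterministic time. For fixed depth $i\ge2$ and arity $j\ge2$, with the predicates part of the input, the exponent is at least $\kappa=1+(j-1)+\dots+(j-1)^{i-1}$. These results use no unproved assumption. If determinacy is also demanded on the negative examples, we prove only a conditional bound: with one negative example the exponent is exactly $j\kappa+1$, assuming the Strong Exponential Time Hypothesis.

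**Keywords:** Inductive Logic Programming, determinate clauses, unconditional lower bounds.

## 1 Introduction

Bottom-up methods in Inductive Logic Programming (ILP) build the most specific clause that covers the positive examples and test it on the negative ones [15, 17]. This clause grows rapidly with the number of examples and with the permitted depth. We ask whether another method could avoid that cost, even if it only had to say whether a solution exists.

**Definition 1 (Consistency problem).** An *example* is a ground function-free definite clause. Its body literals, which include the background knowledge, are its *facts*. A *hypothesis* is a function-free definite clause $H$ without constants. It *covers* an example $e$ if $H\theta\subseteq e$ for some substitution $\theta$. Given sets $E^+\neq\emptyset$ and $E^-$ of examples, with $N$ symbols in total, the *consistency problem* for a hypothesis language asks whether some hypothesis in the language covers all of $E^+$ and none of $E^-$.

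Excluding constants does not affect our lower bounds, since the constants of different positive examples can be renamed apart.

Kietz [14] proved this problem PSPACE-hard for determinate clauses of arity two and unbounded depth, and NP-hard for nondeterminate clauses of depth one. Cohen [5] showed under cryptographic assumptions that determinate clauses of logarithmic depth are not learnable. For arbitrary clauses with a polynomial length bound, consistency is $\Sigma_2^p$-complete [8].

The closest earlier results concern arbitrary clauses without a length bound. Willard [21] proved that problem coNEXPTIME-complete, and ten Cate and Dalmau [3] did so for a single binary predicate. The first construction in [3] uses partial bijections on two constants, so it implicitly gives coNEXPTIME-hardness for determinate clauses over a growing vocabulary. Their passage to a single predicate loses determinacy, and their negative example depends on the input. These results do not determine the exponent when the depth or the number of examples is fixed.

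We prove the following.

- Kietz's problem is coNEXPTIME-complete with one binary body predicate and a fixed negative example. For $k\ge2$ positive examples, the nondeterministic exponent of inconsistency is exactly $k$. For another fixed negative example, the deterministic exponent is exactly $k$ (Theorem 7). These lower bounds also hold for arbitrary clauses, where we know of no earlier tight exponent.
- For depth $i\ge2$ and arity $j\ge2$, with the predicates part of the input, the exponent is at least $1+(j-1)+\dots+(j-1)^{i-1}$ (Theorem 14). Hence no unbounded nondecreasing depth bound admits a polynomial algorithm (Corollary 17).

These statements are unconditional. They use the definition of [14, 15], in which determinacy is required on the positive examples. Other authors also require it on the negative examples [5, 7, 18]. For that version we obtain a tight exponent only under the Strong Exponential Time Hypothesis (Theorem 18). We make no claim about PAC-learnability: as noted in [4], hardness of consistency does not rule it out when the consistent clauses can be exponentially long.

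Hierarchy theorems have been used before to obtain unconditional polynomial lower bounds [1, 2, 20], with a constant factor lost in the exponent. We avoid that loss by adapting the simulations of random access by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [11] and Heath [10]. Section 4 uses one positive example per address bit, an idea from [3, 21].

## 2 Restrictions of the ILP Problem

**Definition 2 (Determinate clause, depth).** An ordered clause $A\leftarrow B_1,\dots,B_m$ is *determinate on* an example $e$ if, for every $l$, each substitution that maps $A\leftarrow B_1,\dots,B_{l-1}$ into $e$ has at most one extension to the variables of $B_l$ that maps $B_l$ to a fact. It is *determinate* if it is determinate on every positive example.

Head variables have depth 0. A variable first occurring in $B_l$ has depth one more than the largest depth of the earlier variables in $B_l$, or depth 1 if there are none. In the *$ij$-determinate* problem, all predicates have arity at most $j$, and the hypothesis must be determinate with all depths at most $i$.

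Muggleton and Feng [15] construct the most specific $ij$-determinate clause in polynomial time for fixed $i$ and $j$. It must still be tested on the negative examples. To show that our bounds do not come from this test, we also consider examples for which it is easy.

**Definition 3 (∧-closed example).** An example is *∧-closed* if its constants are bit strings of equal length and the facts of each predicate are closed under argumentwise bitwise AND.

Coverage of such an example is decided by arc consistency [13]. Fix the head variables, and repeatedly delete candidate values that have no supporting fact in some literal. If no candidate set becomes empty, mapping each variable to the AND of its candidates gives a covering substitution. This takes polynomial time, and linear time for a fixed example.

**Definition 4 (Product).** Let $e_1,\dots,e_k$ have the same head predicate. Their *product* $P$, which is Plotkin's least general generalization [17], has $k$-tuples of constants as variables. Its head combines the $k$ heads. Its body consists of all atoms whose $c$-th coordinate is a fact of $e_c$ for every $c$.

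A *pattern* is an atom whose arguments are tuples, called *bound*, or free variables. A *match* in $e_c$ is an assignment to the free variables that gives a fact of $e_c$ when the tuples are read at coordinate $c$. A pattern is *forced* if it has exactly one match in each $e_c$. Each of its free variables then *yields* a tuple.

Let $D_0$ consist of the head tuples. Obtain $D_{l+1}$ from $D_l$ by adding the tuples yielded by forced patterns with bound arguments in $D_l$, and put $D_\infty=\bigcup_l D_l$. Let $P_l$ be the restriction of $P$ to the literals with all arguments in $D_l$.

A clause covers all the $e_c$ if and only if it maps into $P$. The next two lemmas give the determinate analogue, essentially from [15].

**Lemma 5.** *Let $i\le\infty$.*

1. *A clause that covers all the $e_c$ and is determinate on them maps into $P$, with variables of depth at most $l$ going to $D_l$.*
2. *Some such clause of depth at most $i$ maps into $P_i$ and contains $P_i$, with the elements of $D_l$ having depth at most $l$.*

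*Hence, for $E^+=\{e_1,\dots,e_k\}$, a consistent determinate clause of depth at most $i$ exists if and only if $P_i$ covers no negative example.*

*Proof.* For (1), combine the $k$ covering substitutions. Each literal becomes a forced pattern once its earlier variables are bound, so the claim follows by induction.

For (2), start with the head of $P$. For $l=0,1,\dots$ below $i$ and each $\alpha\in D_{l+1}\setminus D_l$, append a forced pattern over $D_l$ that yields $\alpha$. Rename one variable yielding $\alpha$ to $\alpha$, and make the other free variables fresh. Finally append the body of $P_i$, which introduces no new variable. Sending the fresh variables to the tuples they yield maps this clause into $P_i$. ∎

We measure polynomial running times on a random access machine (RAM) with words of $O(\log N)$ bits, and $\tilde O$ hides powers of $\log N$. Put

$$\kappa(i,j)=1+(j-1)+\dots+(j-1)^{i-1}.$$

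**Lemma 6.** *$P_\infty$ is computable in exponential time, and in time $\tilde O(N^k)$ if $k$ and the arity are fixed. For fixed $i$ and arity $j\ge2$, $P_i$ is computable in time $\tilde O(N^{j\kappa(i,j)+1})$.*

*Proof.* $P$ has $O(N^k)$ literals, and a pattern is forced exactly when it has one instance in the body of $P$. List and sort the patterns of all literals, then compute $D_\infty$ by propagation. For fixed arity each literal has $O(1)$ patterns, and in general it has at most exponentially many.

For the last claim, let $p\ge1$ predicates occur in all $k$ examples, so that $pk\le N$. After indexing the examples, we can test a pattern in time $\tilde O(k)$. A pattern that yields a tuple has at most $j-1$ bound arguments, so $|D_l|=O(p^{\kappa(l,j)})$ by induction. It therefore suffices to test $O(p^{j\kappa(i,j)+1})$ patterns. ∎

For the lower bounds we use the time hierarchy theorems in the following form.

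> **(H)** For every $\delta<1$, some language is decided by a deterministic RAM in time $O(2^n)$ with words of $n^{O(1)}$ bits, but by none in time $O(2^{\delta n})$ with words of $O(n)$ bits. The same holds for nondeterministic RAMs.

The deterministic statement is the usual diagonalization [6]. The nondeterministic one follows from the hierarchy for Turing machines [19], because these simulate nondeterministic RAMs with polylogarithmic overhead [9].

## 3 Determinate Horn Clauses of Unbounded Depth

**Theorem 7.** *Fix the vocabulary consisting of a unary head predicate and one binary body predicate. There are examples $e_\vee$ and $e_\wedge$, the second ∧-closed, for which the following hold for determinate clauses.*

1. *Consistency is coNEXPTIME-complete when $E^-=\{e_\vee\}$, and EXPTIME-complete when $E^-=\{e_\wedge\}$.*
2. *Fix $|E^+|=k\ge2$ and $\varepsilon>0$. When $E^-=\{e_\vee\}$, inconsistency is decidable in nondeterministic time $\tilde O(N^k)$ but not $O(N^{k-\varepsilon})$. When $E^-=\{e_\wedge\}$, it is decidable in deterministic time $\tilde O(N^k)$ but not $O(N^{k-\varepsilon})$.*

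*The lower bounds hold for every hypothesis language that contains the determinate clauses.*

We reduce from the following problem.

**Definition 8 (Cube system).** A map $g:\{0,1\}^d\to\{0,1\}^d$ is *bitwise* if each bit of $g(v)$ depends only on the same bit of $v$. A *cube system* of dimension $d$ over $R\subseteq\{0,1\}^6$ has Boolean unknowns $Z[v]$ for $v\in\{0,1\}^d$. It is given by bitwise maps $g_{a,q}$, for $0\le a<m$ and $0\le q<6$, and requires

$$(Z[g_{a,0}(v)],\dots,Z[g_{a,5}(v)])\in R\qquad\text{for all $a$ and $v$.}$$

The relation $R_\vee$ is defined by $(\tau_0\wedge\tau_1\to\tau_2)\wedge(\tau_3\vee\tau_4)\wedge\neg\tau_5$. The relation $R_\wedge$ has $\tau_3\wedge\tau_4$ in place of $\tau_3\vee\tau_4$, and is closed under bitwise AND.

Unused positions can be filled with two spare unknowns, one true and one false. So both relations express implications with at most two premises and unit clauses of either sign, and $R_\vee$ also expresses disjunctions of two unknowns. We may use $s$ arrays of unknowns, since they can be merged by prefixing $\lceil\log_2 s\rceil$ address bits.

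**Lemma 9.** *Let $M$ be a nondeterministic RAM with words of $n^{O(1)}$ bits and running time $O(2^n)$. From an input $x$ of length $n$ one can compute, in polynomial time, a cube system over $R_\vee$ of dimension $n+O(\log n)$ that is satisfiable if and only if $M$ accepts $x$. If $M$ is deterministic, the system can be taken over $R_\wedge$.*

*Proof.* **Step 1: reading each record once.** We rewrite a run as a sequence of records $s_0,\dots,s_{T-1}$ of $n^{O(1)}$ bits. The record $s_t$ holds $t$, a control state that includes $x$ and the registers, and one node of a binary trie representing the memory. A pointer to a node is the time at which it was written. Missing subtrees stand for zeros.

A memory access reads the nodes on one path from the root into the control state. It then writes fresh, updated copies of all of them, bottom-up, adding any missing nodes. The old copies become unreachable and are never read again.

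An access costs $n^{O(1)}$ steps. Letting the machine idle after it halts, we may therefore take $T=2^{d-1}$ with $d=n+O(\log n)$. Let $s_T,\dots,s_{2T-1}$ be blank, and let a step $t$ that needs no node read $s_{T+t}$. Then, for $t<T-1$,

$$s_{t+1}=F(s_t,s_{\pi(t)},\gamma_t).$$

Here $\gamma_t$ is a guessed bit, and $F$ and $s_t\mapsto\pi(t)$ are computed by circuits constructible in polynomial time. In every run $\pi$ is injective, and $\pi(t)\le t$ or $\pi(t)\ge T$. One bit of $s_{T-1}$ says whether the run accepts.

**Step 2: disjoint routes from $t$ to $\pi(t)$.** Write numbers in binary, most significant bit first. For $0\le l\le d$, let $u_l(t)$ consist of the first $l$ bits of $\pi(t)$. Let the *rank* $r_l(t)$ be the number of $t'<t$ with $u_l(t')=u_l(t)$. Injectivity gives $r_l(t)<2^{d-l}$. Thus the concatenation $a_l(t)=u_l(t)r_l(t)$ is a $d$-bit string that determines $t$. We have $a_0(t)=t$ and $a_d(t)=\pi(t)$.

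For $l<d$, let $\beta$ be bit $l+1$ of $\pi(t)$. For $0\le h<d-l$, obtain $a_{l,h}(t)$ from $a_l(t)$ by replacing its last $h$ bits by those of $a_{l+1}(t)$.

The pair $(\beta,a_{l,h}(t))$ also determines $t$. Suppose that $t'<t$ shared it. Then $u_{l+1}(t')=u_{l+1}(t)$, and

$$0<r_{l+1}(t)-r_{l+1}(t')\le r_l(t)-r_l(t')<2^h,$$

because the two ranks at level $l$ agree outside their last $h$ bits. But the two ranks at level $l+1$ agree modulo $2^h$, a contradiction.

Introduce arrays of cells indexed by $\{0,1\}^d$, each cell able to hold $n^{O(1)}$ bits. For $l=0,\dots,d-1$ in turn, the *route* of $t$ visits $Q_l[a_l(t)]$ and then the cells $Q_{l,h,\beta}[a_{l,h}(t)]$ in order of $h$. It ends at $Q_d[\pi(t)]$. We have shown that different routes are disjoint. Consecutive indices on a route differ in at most one bit.

**Step 3: local rules.** The cell $S[t]$ is to hold $s_t$. The cell $K_l[ur]$ is to count, among the first $r$ times $t$ with $u_l(t)=u$, those for which bit $l+1$ of $\pi(t)$ is 1. Every route cell also has a mirror cell. Cells start empty, and a rule applies once all cells it reads are filled.

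1. Write $s_0$ to $S[0]$, a blank to each $S[T+t]$, and 0 to each $K_l[u0\cdots0]$.
2. From $S[t]$ with $t<T-1$, write the message $(t,\pi(t))$ to $Q_0[t]$.
3. Suppose $Q_l[a]$ holds the message of $t$ and $K_l[a]$ holds $z$. Write $z+\beta$ to $K_l[a+1]$, unless the last $d-l$ bits of $a$ are all 1. The rank $r_{l+1}(t)$ is $z$ if $\beta=1$, and $r_l(t)-z$ otherwise. Append it to the message and pass the message to the next cell of the route.
4. From a cell of $Q_{l,h,\beta}$, pass the message to the next cell of the route.
5. From $Q_d[a]$ and $S[a]$, write the message and $s_a$ to the mirror of $Q_d[a]$. Pass these backwards along the mirrors of the route.
6. From $S[t]$, the mirror of $Q_0[t]$, and $\gamma_t$, write $s_{t+1}$ to $S[t+1]$.

Fix the guesses. Since the routes are disjoint, each cell has at most one intended content, and rules applied to intended contents write only intended contents. By induction on $t$, every intended content is eventually written. Indeed, the counters needed by $t$ depend only on earlier times, and $S[\pi(t)]$ is already filled.

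Flipping a fixed bit and overwriting fixed bits are bitwise maps. The pairs $(a,a+1)$ are covered by $d$ pairs of bitwise maps, which overwrite a suffix by $01\cdots1$ and by $10\cdots0$. Also, a message determines its next cell. The rules are therefore given by $n^{O(1)}$ schemes of one kind: for every $v$, a circuit reads at most three cells at bitwise images of $v$, and decides whether and what to write to a cell at another bitwise image of $v$.

**Step 4: the cube system.** Represent each bit of a cell, each guess, and each gate of each scheme at each $v$ by two unknowns, "is 0" and "is 1". Constants become unit clauses, and rows of the truth tables of gates become implications. Wire each decision gate to depend on all cells read, so that it gets a value only when they are filled. Add the implications "if the decision is 1 and an output bit is $b$, then the corresponding target bit is $b$". For fixed guesses, the least model of these definite clauses describes exactly the contents found in Step 3.

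Finally, require for every $t$ that "$\gamma_t$ is 0" or "$\gamma_t$ is 1" holds, and forbid "the accepting bit of $S[T-1]$ is 0". An accepting run gives a model. Conversely, every model contains the least model for some choice of guesses, and that run must accept. A deterministic machine needs no disjunctions. There are $n^{O(1)}$ arrays, so merging them gives dimension $n+O(\log n)$. ∎

We now distribute the address bits over $k$ positive examples. Each example consists of two directed cycles with edges from one to the other. Prime cycle lengths are a standard way of making a product large (see, for example, [4]).

**Definition 10 (Encoding with one binary predicate).** Take a cube system over $R$, padded to dimension $kb$. Split an address into $k$ blocks, each read as an integer below $2^b$. A bitwise map $g$ acts on block $c$ by a map $g^c$. Let $p_1,\dots,p_k$ be the first $k$ primes that are at least $2^b$.

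The positive example $e_c$ has head $\mathit{target}(o)$ and further constants $x_u$ ($u\in\mathbb Z_{p_c}$) and $y_t$ ($t\in\mathbb Z_{6mp_c}$). Its facts are:

- $r(o,x_0)$ and all $r(x_u,x_{u+1})$;
- $r(y_0,o)$ and all $r(y_{t+1},y_t)$;
- $r(y_{6mu+6a+q},\,x_{g^c_{a,q}(u)})$ for $0\le u<2^b$ and all $a,q$.

The negative example $e_R$ has head $\mathit{target}(o)$ and further constants $0$, $1$, $*$ and $(\tau,q)$, for $\tau\in R$ and $0\le q<6$. For all bits $\beta,\beta'$ and all $\tau,\tau'\in R$, its facts are:

- $r(o,\beta)$ and $r(\beta,\beta')$;
- $r((\tau,0),o)$, $r((\tau',0),(\tau,5))$, and $r((\tau,q+1),(\tau,q))$ for $q<5$;
- $r((\tau,q),\tau_q)$;
- $r((\tau,q),*)$, $r(*,*)$ and $r(*,\beta)$.

Note that $e_R$ depends only on $R$. We put $e_\vee=e_{R_\vee}$ and $e_\wedge=e_{R_\wedge}$.

**Lemma 11.** *If the system is unsatisfiable, some determinate clause is consistent with its encoding. If it is satisfiable, no clause is.*

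*Proof.* In $P$, consider $\bar o=(o,\dots,o)$, $\bar x_t=(x_t,\dots,x_t)$ and $\bar y_t=(y_t,\dots,y_t)$ for $t\ge0$, with indices reduced in each coordinate. Let $u$ range over $\prod_c\mathbb Z_{p_c}$, a set that contains all addresses. By the Chinese remainder theorem, the $\bar x_t$ and the $\bar y_t$ are exactly the tuples

$$x(u)=(x_{u_c})_c\qquad\text{and}\qquad y(a,q,u)=(y_{6mu_c+6a+q})_c .$$

Viewing $r$ as an edge relation, we read off three properties of $P$.

- (i) The only successor of $\bar o$ is $\bar x_0$, and the only successor of $\bar x_t$ is $\bar x_{t+1}$.
- (ii) The only predecessor of $\bar o$ is $\bar y_0$, and the only predecessor of $\bar y_t$ is $\bar y_{t+1}$.
- (iii) There is an edge from $y(a,q,u)$ to $x(u')$ exactly when $u$ is an address and $u'=g_{a,q}(u)$.

*The first claim.* By (i) and (ii), all these tuples lie in $D_\infty$. Suppose $\theta$ maps $P_\infty$ into $e_R$. Following successors from $\bar o\theta=o$ shows that each $x(u)\theta$ is a bit. Call it $Z[u]$. Following predecessors shows that $y(a,q,u)\theta=(\tau,q)$, where $\tau\in R$ depends only on $a$ and $u$. By (iii), $Z[g_{a,q}(u)]=\tau_q$ for every address $u$, so $Z$ satisfies the system. The claim follows from Lemma 5.

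*The second claim.* Given a solution $Z$, we map all of $P$ into $e_R$. Send $\bar o$ to $o$. For an address $u$, send $x(u)$ to $Z[u]$ and $y(a,q,u)$ to $(\tau,q)$, where $\tau$ lists the six values in constraint $a$ at $u$. For other $u$, use the bit 0 and a fixed $\tau\in R$. Send every remaining tuple to $*$.

The edges described in (i)–(iii) are preserved. Every other edge is sent to one of $r((\tau,q),*)$, $r(*,*)$ and $r(*,\beta)$. Thus every clause covering the positive examples covers $e_R$. ∎

*Proof of Theorem 7.* We first check that $e_\wedge$ is ∧-closed after renaming. Divide its constants into the classes $\{o\}$, $\{0,1\}$, $\{*\}$ and $R_\wedge\times\{q\}$ for each $q$. Define the meet within a class by AND, trivially on the singletons, and let constants of different classes meet in $*$. This is a semilattice.

Let $r(\alpha,\alpha')$ be the meet of two facts. If $\alpha\in\{o,0,1\}$, both facts come from the first line in the definition of $e_R$. If $\alpha'$ is $o$ or a pair, both have the same form in the second line. If $\alpha$ is a pair and $\alpha'$ a bit, both come from the third line with the same $q$. In each case the meet is a fact, and all remaining possibilities are facts of the fourth line. Naming each constant by the characteristic vector of its down-set turns the meet into AND.

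The upper bounds follow from Lemmas 5 and 6. Compute $P_\infty$, then guess a covering substitution or, for $e_\wedge$, run arc consistency.

For the lower bounds, combine Lemmas 9 and 11. If $M$ accepts $x$, no clause is consistent, and otherwise a determinate one is. Chebyshev's bound gives $p_c=O((2^b+k)\log(2^b+k))$, and $e_c$ has $O(mp_c)$ facts.

For (1), pad a language in NEXPTIME or EXPTIME so that it is accepted in time $O(2^n)$. Take $b=1$ and let $k$ be the dimension. The reduction is then polynomial.

For (2), assume $\varepsilon<1$, choose $\delta$ with $1-\varepsilon/k<\delta<1$, and take the language given by (H). Now $b=n/k+O(\log n)$, so the size $N$ and the construction time are at most $2^{n/k}n^{O(1)}$. An $O(N^{k-\varepsilon})$ algorithm would decide the language in time $O(2^{\delta n})$ with words of $O(n)$ bits, contradicting (H). ∎

**Corollary 12.** *Over arbitrary vocabularies, consistency for determinate clauses is coNEXPTIME-complete. It lies in neither NP nor coNP, and hence not in RP.*

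*Proof.* Membership follows from Lemmas 5 and 6. If the problem were in coNP, then NEXPTIME would equal NP, contrary to [19]. If it were in NP, then NEXPTIME $\subseteq$ coNP $\subseteq$ EXPTIME, so again NEXPTIME $=$ coNEXPTIME $\subseteq$ NP. ∎

Kietz's second theorem concerns *12-nondeterminate* clauses. These are the clauses of arity two that are not determinate and in which every variable occurs in the head or shares a literal with a head variable.

**Corollary 13.** *With two binary body predicates, the lower bounds of Theorem 7 hold for 12-nondeterminate clauses.*

*Proof.* Add $\mathit{link}(o,z)$ to each example for each of its constants $z$. Every substitution with $\bar o\mapsto o$ preserves the new literals. So the new product covers the negative example exactly when the system is satisfiable. Adding $\mathit{link}(\bar o,Y)$ to it, with $Y$ fresh, gives an equivalent 12-nondeterminate clause. ∎

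## 4 Determinate Horn Clauses of Bounded Depth

In this section the predicates and the number of positive examples are part of the input.

**Theorem 14.** *Fix $i,j\ge2$ and $\varepsilon>0$, and let $\kappa=\kappa(i,j)$.*

1. *Inconsistency for $ij$-determinate clauses is decidable in nondeterministic time $\tilde O(N^{j\kappa+1})$ but not $O(N^{\kappa-\varepsilon})$.*
2. *If the negative examples are ∧-closed, it is decidable in deterministic polynomial time but not in deterministic time $O(N^{\kappa-\varepsilon})$.*

*The lower bounds hold with one negative example, and for every hypothesis language that contains the $ij$-determinate clauses.*

We again reduce from cube systems. This time an address is assembled along a tree, each node of which supplies one block of bits.

**Definition 15 (Encoding at depth $i$).** Take a cube system over $R$. Extend the addresses by a prefix $\langle z\rangle$ that can hold any $z\le m+1$. Choose the shortest such prefix for which the total length has the form $\kappa b$. The complete $(j-1)$-ary tree with $i$ levels, leaves at level 1, has $\kappa$ nodes. Distribute the bit positions among them, $b$ to each node.

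There is one positive example for each bit position, with constants $0,1$ and head $\mathit{target}(0)$. The example for the $s$-th position of node $\nu$ has the following facts.

- For $1\le l\le i$ and $w\in\{0,1\}^b$, the $j$-ary predicate $f_{l,w}$ is the graph of a function $\{0,1\}^{j-1}\to\{0,1\}$. If $l$ is at most the level of $\nu$, this function is the constant $w_s$. Otherwise it is the $h$-th projection, where $\nu$ lies in the $h$-th subtree of its ancestor at level $l$.
- The binary predicate $c_{a,q}$ is the projection to this bit position of

$$C_{a,q}=\{(\langle a+2\rangle v,\ \langle1\rangle g_{a,q}(v)) : v\in\{0,1\}^d\}.$$

The negative example has constants $\{0,1\}^6$ and head $\mathit{target}(0^6)$. It contains all possible $f_{l,w}$-facts, and $c_{a,q}(\tau,\tau')$ whenever $\tau\in R$ and $\tau'_0=\tau_q$. For $R=R_\wedge$ it is ∧-closed.

**Lemma 16.** *For this encoding $P_i=P$, and $P$ covers the negative example if and only if the system is satisfiable.*

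*Proof.* The variables of $P$ are the extended addresses. Given one, $z$, attach tuples to the tree bottom-up. At a node of level $l$ whose block of $z$ is $w$, apply $f_{l,w}$ to the tuples of the children, or to copies of the head tuple if $l=1$. These patterns are forced, so the tuple at the root lies in $D_i$. In a coordinate belonging to node $\nu$, the tuple at $\nu$ has the correct bit of $z$, and every ancestor copies it. The tuple at the root is therefore $z$. Hence $P_i=P$.

Since $g_{a,q}$ is bitwise, $C_{a,q}$ is the product of its projections. It is thus the relation $c_{a,q}$ of $P$.

If $\theta$ is a covering substitution, let $Z[v]$ be bit 0 of $(\langle1\rangle v)\theta$. The six values in constraint $a$ at $v$ then form $(\langle a+2\rangle v)\theta\in R$. Conversely, given a solution $Z$, send $\langle1\rangle v$ to six copies of $Z[v]$, send $\langle a+2\rangle v$ to the six values in constraint $a$ at $v$, and send everything else to $0^6$. ∎

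*Proof of Theorem 14.* The upper bounds follow from Lemmas 5 and 6. By Lemmas 5 and 16, an unsatisfiable system gives a consistent $ij$-determinate clause, while a satisfiable one leaves no consistent clause.

For the systems of Lemma 9 we have $b=n/\kappa+O(\log n)$. There are $\kappa b+1$ examples with $O(2^b+m)$ facts each, so the size and the construction time are at most $2^{n/\kappa}n^{O(1)}$. Since $\kappa\ge2$, we can apply (H) as in Theorem 7, with $\kappa$ in place of $k$. ∎

Kietz asked whether the $ij$-determinate restriction can be relaxed while keeping polynomial time. For the depth bound, we obtain an unconditional answer.

**Corollary 17.** *Fix $j\ge2$, and allow depth $i(N)$ for a nondecreasing integer function $i$. Consistency for determinate clauses is in coNP if and only if $i$ is bounded. For ∧-closed negative examples, it is in P if and only if $i$ is bounded.*

*Proof.* A bounded $i$ is eventually constant, and Lemmas 5 and 6 apply. Suppose $i$ is unbounded and some algorithm runs in time $O(N^c)$. Choose $i_0\ge2$ with $\kappa(i_0,j)>c$. On the encodings at depth $i_0$, the answer is the same for all depth bounds of at least $i_0$. The algorithm thus solves all sufficiently large encodings, contrary to the proof of Theorem 14. ∎

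The exponent $j\kappa+1$ is optimal for deterministic algorithms under the Strong Exponential Time Hypothesis (SETH) [12]. This hypothesis says that there is no $\delta<1$ such that, for every fixed clause width, CNF satisfiability on $n$ variables is decidable in time $O(2^{\delta n})$. The result also covers the stricter notion of determinacy.

**Theorem 18.** *Fix $i\ge1$, $j\ge2$ and $\varepsilon>0$, let $\kappa=\kappa(i,j)$, and allow one negative example. If the hypothesis must be determinate on all examples, $ij$-determinate consistency is decidable in deterministic time $\tilde O(N^{j\kappa+1})$. Assuming SETH, it is not decidable in deterministic time $O(N^{j\kappa+1-\varepsilon})$, under either notion of determinacy.*

*Proof. The upper bound.* If the head of the product of $E^+$ does not match the negative head, that head alone is a solution. Otherwise form the sets $D_l$ for all examples, including the negative one. Look for a pattern that has exactly one match in each positive example and none in the negative example. Its bound arguments must lie in $D_{i-1}$, or in $D_i$ if it has no free variable.

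Appending such a pattern to the clause of Lemma 5(2) gives a solution. Conversely, the first literal at which a solution fails on the negative example gives such a pattern, by Lemma 5(1). The count in Lemma 6 gives the running time.

*The lower bound.* We split the variables of a CNF into blocks, as in [16]. Take a root with $j$ subtrees, each a complete $(j-1)$-ary tree with $i$ levels. Give each of the $j\kappa+1$ nodes a block of $b=\lceil n/(j\kappa+1)\rceil$ variables, padding if necessary.

For each clause $C$ of the CNF, make a positive example with head $\mathit{target}(o)$ and constants $(\nu,\beta)$, for non-root nodes $\nu$ and bits $\beta$. For a node $\nu$ and an assignment $w$ to its block, let $\sigma=1$ if $w$ makes a literal of $C$ true, and $\sigma=0$ otherwise. Writing $\nu_1,\nu_2,\dots$ for the children of $\nu$, the facts are:

- at a leaf, $f_{\nu,w}(o,\dots,o,(\nu,\sigma))$;
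- at any other non-root node, all $f_{\nu,w}((\nu_1,\beta_1),\dots,(\nu_{j-1},\beta_{j-1}),(\nu,\sigma\vee\beta_1\vee\dots\vee\beta_{j-1}))$;
- at the root, all $f_{\nu,w}((\nu_1,\beta_1),\dots,(\nu_j,\beta_j))$ with $\sigma\vee\beta_1\vee\dots\vee\beta_j=1$.

Add one more positive example in which $\sigma$ is always 1. The negative example has head $\mathit{target}(o)$ and the facts $f_{\nu,w}(o,\dots,o)$ for all non-root $\nu$ and all $w$.

A satisfying assignment gives a consistent clause with one literal per node. It has depth $i$ and is determinate on all examples.

For the converse, consider the extra positive example. Flipping the bit of a child argument in one of its facts gives another fact. Hence a forced pattern has all its child arguments bound. By induction, every tuple of $D_\infty$ other than the head tuple belongs to one node $\nu$, and records the clauses satisfied by a single assignment to the blocks in the subtree of $\nu$. A consistent determinate clause must contain a root predicate, since otherwise it covers the negative example. The image of that literal in $P_\infty$ gives an assignment satisfying every clause.

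For fixed clause width, $N=2^{n/(j\kappa+1)}n^{O(1)}$. An $O(N^{j\kappa+1-\varepsilon})$ algorithm would therefore refute SETH. ∎

## 5 Conclusion

With determinacy required on the positive examples, consistency for determinate clauses is as hard as for arbitrary function-free clauses, already over one binary predicate. Against the negative example $e_\wedge$, building and testing the least general generalization of $k$ positive examples has the best possible exponent. When the predicates are part of the input, the exponent of any complete method for $ij$-determinate clauses must grow at least linearly in $i$ at arity two, and at least exponentially in $i$ at higher arities. The growth seen in Muggleton and Feng's construction is thus inherent in the problem.

We have not closed the gap between the exponents $\kappa$ and $j\kappa+1$ unconditionally. We also have no unconditional lower bound for clauses that must be determinate on the negative examples as well.
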